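# Truthful Distributed Stable Matching for Common Preferences: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching between clients and providers is stable if no client and provider would both gain by leaving their partners for each other. Computing one in a network takes linear time in general. Hirvonen and Ranjbaran showed that it can be done quickly, and truthfully for the clients, when all providers rank the clients by a common score. Suppose that there are $n$ agents and $S$ possible scores, that each client shares a provider with at most $\Delta\ge 1$ other clients of its own score, and that these parameters are known. Their theorem gives a deterministic mechanism that runs in $O(S\Delta+\log^* n)$ rounds of the CONGEST model.

We give a short proof of this theorem that uses no distributed algorithm as a black box and no analysis of deferred acceptance. The clients choose in turns, and the turns are computed by counting the roots of polynomials. The same round bound holds when clients can communicate only with their providers.

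## 1 Introduction

A matching mechanism asks agents to rank their possible partners and then pairs them up. Its output should be stable, and misreporting should not pay. The deferred acceptance algorithm of Gale and Shapley [6] achieves stability, and it is truthful for the proposing side [2, 16]. It is slow in a network, however, because one rejection can start a long chain of others. Every distributed algorithm for stable matching needs $\Omega(n)$ rounds in the worst case [4].

Hirvonen and Ranjbaran [9] studied the case where one side, the *providers*, ranks the other side, the *clients*, by a common score. They break ties by coloring the *conflict graph*, in which two clients are adjacent if they have the same score and a common provider. They then show that deferred acceptance converges quickly. In this paper we give a shorter, self-contained proof of their main theorem.

### 1.1 Our contribution

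Let $S$ be the number of possible scores and let $\Delta\geq 1$ bound the degrees of the conflict graph. As in [9], the agents know these parameters and $n$, and a client can misreport only its ranking.

**Theorem 1 (Informal, Theorems 3 and 4).** *If the providers have common preferences, a deterministic mechanism that is truthful for the clients finds a stable matching in $O(S\Delta+\log^* n)$ CONGEST rounds. This holds even if messages travel only between clients and their providers.*

The first sentence is the main theorem of [9]. The second strengthens it: that paper assumes direct links between clients with a common provider, and its deterministic algorithm slows down for large degrees without them [9, Section 3.3].

The original proof analyses deferred acceptance by two inductions, the second of which tracks three properties of the execution. It also imports the $(\Delta+1)$-coloring algorithm of Maus and Tonoyan [14], which combines Linial's color reduction, arbdefective coloring, list coloring and degree halving. We replace both parts.

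- **Matching.** Each client chooses once, and its choice is final. There are no rejections to analyse, so stability and truthfulness each take a few lines.
- **Coloring.** Any $O(\Delta)$ colors suffice, and $O(\Delta)$ rounds are affordable. We measure labels in words of about $\log\Delta$ bits. A round of color reduction then turns $d$ words into $2+\lceil\log d\rceil$ words, whatever $\Delta$ is, and we finish directly from five words. We need no intermediate $O(\Delta^2)$-coloring, no choice of primes and no reduction to $\Delta+1$ colors.

The proof relies on two algebraic facts: there is a field of order $2^k$ for each $k\ge1$, and a nonzero polynomial of degree at most $d$ over a field has at most $d$ roots. It also recovers the fractional theorem of [9].

**Theorem 2 (Informal, Theorem 5).** *Theorem 1 extends to divisible loads and capacities, provided that the amounts fit in messages. For every $i$, the truth maximises the load that a client places on its $i$ favourite providers.*

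We do not revisit the randomised tie-breaking results of [9].

### 1.2 Related work

The techniques we use are known. Our contribution is to reduce them to a short complete argument and to show that it needs no links between clients.

Letting agents choose in a fixed order is *serial dictatorship* [17]. It is well known to give the unique stable matching under a strict common ranking; see Irving, Manlove and Scott [11]. Hassidim, Mansour and Vardi [8] study it as a local computation algorithm. The closest work is [9] itself. We take the conflict graph and the tie-breaking rule from there, and its fractional algorithm already follows a fixed schedule of turns. Its authors later used colorings to break ties in other greedy mechanisms [10].

Our label-shortening step is Linial's color reduction [12], with the polynomial construction of Erdős, Frankl and Füredi [3]. Our final step is a version of the color trials of Barenboim, Elkin and Goldenberg [1]. Combining these two algorithms is suggested in [9, Section 3.3]. Maus [13] showed that both are instances of one polynomial scheme, and our treatment follows his view. Halldórsson, Kuhn and Maus [7, Appendix B] run such steps through relays for distance-2 coloring, and we use their idea in Section 3.4.

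The algorithm of [14] cited in the original proof is stated for the LOCAL model and uses long messages. This does not put the theorem in doubt, since CONGEST algorithms such as [1] can be substituted. Fuchs and Kuhn [5] have recently obtained a $(\Delta+1)$-coloring in $O(\sqrt\Delta+\log^* n)$ CONGEST rounds. Faster coloring does not improve Theorem 1, because the turns already take $\Theta(S\Delta)$ rounds.

## 2 Background and definitions

### 2.1 Distributed algorithms

In the CONGEST model [15], the $n$ nodes of a network know $n$ and have distinct identifiers of $O(\log n)$ bits. They work in synchronous rounds, and in each round a node may send $O(\log n)$ bits over each of its links. Only rounds are counted. A *$c$-coloring* gives each node a color in $\{1,\dots,c\}$ so that adjacent nodes have different colors. Logarithms are binary.

### 2.2 Stable matching and truthful mechanisms

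The *matching graph* $G=(C\cup P,E)$ is bipartite, with clients $C$ and providers $P$. Each client has a private strict ranking of its adjacent providers. Each client $v$ also has a score $s(v)\in\{1,\dots,S\}$, known to it and to its providers. Providers prefer smaller scores and are indifferent between equal scores. Every agent prefers any neighbour to being unmatched. An edge *blocks* a matching if both endpoints strictly prefer each other to their outcomes. A matching is *stable* if no edge blocks it.

In a *distributed mechanism*, each client reports a ranking as its input, and the algorithm is then executed faithfully. The mechanism is *incentive-compatible*, or *truthful*, for the clients if no client can improve its outcome by a false report, whatever the others report. Stability refers to the reported rankings.

The *conflict graph* $H$ has node set $C$. It joins two clients if they have equal scores and a common provider. The agents know $S$ and an integer $\Delta$, with $1\le\Delta\le n$, that bounds the maximum degree $\Delta_H$ of $H$. The choice $\Delta=\max\{1,\Delta_H\}$ gives the formal bound of [9]. Taking the product of the maximum degrees of the two sides, capped at $n$, gives its informal bound.

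Until Section 3.4 we use the communication network of [9]. It consists of $G$ and a link between every two clients with a common provider.

## 3 Stable matching by taking turns

### 3.1 The algorithm

The algorithm has two phases.

1. Compute a $c$-coloring $\phi$ of $H$ without reading the reports. Give client $v$ the *turn* $\tau(v)=c\,(s(v)-1)+\phi(v)$.
2. For $t=1,\dots,Sc$, spend two rounds on turn $t$. First, every unmatched provider tells its clients that it is free. Second, every client with turn $t$ takes the free adjacent provider that it ranks highest, if there is one. This match is permanent.

Each phase is covered by one lemma.

**Lemma 1.** *For any $c$-coloring of $H$ that does not depend on the reports, phase 2 outputs a stable matching and is incentive-compatible for the clients.*

**Lemma 2.** *A graph of maximum degree at most $\Delta$, where $1\le\Delta\le n$ is known, can be colored deterministically with $32\Delta$ colors in $O(\Delta+\log^* n)$ CONGEST rounds.*

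**Theorem 3 ([9, Theorem 6]).** *When the providers have common preferences, there is a deterministic CONGEST mechanism for stable matching that is incentive-compatible for the clients and runs in $O(S\Delta+\log^* n)$ rounds.*

*Proof.* The clients find their neighbours in $H$ by exchanging scores. This takes $O(S)$ rounds, even if a score is longer than a message. They color $H$ by Lemma 2, which reads only $H$ and the identifiers. Phase 2 takes $2Sc=64S\Delta$ rounds, and Lemma 1 applies. ∎

### 3.2 Proof of Lemma 1

Two clients of one provider differ in score or in color. So the definition of $\tau$ gives:

> **(T)** Distinct clients of a provider have distinct turns, and $\tau(u)\le\tau(v)$ implies $s(u)\le s(v)$.

In particular, no provider is taken twice in one turn, so the output is a matching.

*Stability.* If $v$ prefers an adjacent provider $p$ to its outcome, then $p$ was not free at turn $\tau(v)$. Hence $p$ is matched to a client $u$ with an earlier turn. By (T) we have $s(u)\le s(v)$, so $\{v,p\}$ does not block.

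*Truthfulness.* Let $A(v)$ be the set of providers adjacent to $v$ that are free at its turn. The report of $v$ is not read before that turn, so it cannot change $A(v)$. Every report gives $v$ a member of $A(v)$, or nothing if $A(v)$ is empty. The true report gives it the best member. ∎

### 3.3 Proof of Lemma 2

Let $w$ be the least integer with $2^w>2\Delta$. Then $w\ge2$ and $2^w\le4\Delta$. Call a string of $w$ bits a *word*. Every node holds a *label* of $d$ words, where $d\geq1$ is the same for all nodes and adjacent labels differ. Initially the labels are the identifiers, padded to whole words, so they have $O(\log n)$ bits.

For the current $d$, let $F$ be a fixed field with
$$|F|=2^{\,w+\lceil\log d\rceil}>2d\Delta .$$
Write its elements as strings of $w+\lceil\log d\rceil$ bits, and regard words as elements of $F$ by padding with zeros. A node $v$ reads its label $(a_0,\dots,a_{d-1})$ as the polynomial
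$$f_v(x)=x^d+a_{d-1}x^{d-1}+\dots+a_0 .$$
These polynomials are nonconstant, and they differ at adjacent nodes. Counting roots gives:

> **(R)** For each neighbour $u$ of $v$ and each constant $y\in F$, each of the equations $f_v(x)=f_u(x)$ and $f_v(x)=y$ has at most $d$ solutions $x\in F$.

*Shortening the labels.* While $d>5$, repeat the following round. Neighbours exchange labels. Node $v$ picks the first $x_v\in F$ such that $f_v(x_v)\ne f_u(x_v)$ for every neighbour $u$. There is one, since (R) excludes at most $d\Delta$ points. The new label of $v$ is $(x_v,f_v(x_v))$.

Adjacent nodes get different labels: if their first entries agree, their second entries differ. A new label has
$$2w+2\lceil\log d\rceil\le w\,(2+\lceil\log d\rceil)$$
bits, so after padding we may replace $d$ by $2+\lceil\log d\rceil$. This is smaller than $d$ whenever $d>5$. Thus labels always fit in a message, and $d\le5$ after $O(\log^* n)$ rounds.

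*Trying colors.* Now $|F|\le 8\cdot2^w\le32\Delta$, and we use $F$ as the palette. Spend one round on each $x\in F$, in a fixed order. In round $x$, a colored node sends its color to its neighbours. An uncolored node $v$ sends $f_v(x)$, and adopts this value as its permanent color if no neighbour sent the same value.

In round $x$, a neighbour $u$ sends either $f_u(x)$ or its one permanent color. By (R), it obstructs $v$ in at most $2d$ rounds. Since $2d\Delta<|F|$, every node becomes colored.

Finally, let $u$ and $v$ be adjacent, with $u$ colored no later than $v$. In the round in which $v$ adopts its color, the value sent by $u$ is the final color of $u$. So the two colors differ. ∎

This completes the proof of Theorem 3.

**Remark.** The output $M$ is exactly that of deferred acceptance when providers rank clients by $\tau$, which is the outcome used in [9] for the same coloring. Deferred acceptance returns a matching $M'$ that is stable for these strict rankings [6]. Suppose $M'\ne M$, and let $v$ be a client of earliest turn whose two outcomes differ. Earlier clients hold the same providers in both matchings, so $M'$ gives $v$ a member of $A(v)$ or nothing. Hence $A(v)$ is nonempty, and $v$ strictly prefers its best member $p=M(v)$ to its outcome in $M'$. In $M'$, provider $p$ is unmatched or held by a later client. So $\{v,p\}$ blocks $M'$, a contradiction.

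### 3.4 Coloring without links between clients

**Theorem 4.** *Theorem 3 also holds when the communication network is the matching graph $G$.*

*Proof.* Phase 2 uses only edges of $G$, so it is enough to simulate the algorithm of Lemma 2 on $H$.

A round of color trials takes two rounds in $G$. Each client sends its value to its providers. Each provider tells each of its clients whether another of its clients with the same score sent that value.

In a shortening round, each client sends its label to its providers. Each provider forwards to each client the labels of its other clients with the same score. There are at most $\Delta$ of these, since they are neighbours of that client in $H$. This takes $O(1+\Delta dw/\log n)$ rounds. For $d\ge6$ we have $2+\lceil\log d\rceil\le 5d/6$, so the label lengths $dw$ decrease geometrically and sum to $O(\log n)$. All shortening rounds together therefore take $O(\Delta+\log^* n)$ rounds in $G$. ∎

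## 4 Extension to fractional loads and capacities

Now each client $v$ has a fixed load $\ell(v)$, and each provider $p$ has a fixed capacity $\ell(p)$. A *fractional matching* puts nonnegative amounts on the edges of $G$, with total at most $\ell(a)$ at each agent $a$. An edge $\{v,p\}$ *blocks* it if both of the following hold:

- $v$ has unassigned load, or places load on a provider that it ranks below $p$;
- $p$ has spare capacity, or carries load of a client with a larger score than $v$.

As in [9], we assume that all amounts arising in the algorithm fit in a message. This holds, for example, if loads and capacities are polynomially bounded integer multiples of a common unit.

**Theorem 5 (cf. [9, Theorem 7]).** *Under this assumption, when the providers have common preferences, a deterministic CONGEST mechanism on $G$ finds a fractional matching with no blocking edge in $O(S\Delta+\log^* n)$ rounds. For every client and every $i$, reporting the truth maximises the load placed on its $i$ most preferred providers.*

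*Proof.* Compute the turns as in Theorem 4. In each turn, the providers announce their remaining capacities. A client whose turn it is goes through its providers in the reported order, and gives each as much of its remaining load as fits. By (T), no provider is used by two clients in one turn, so all capacities are respected.

Suppose $v$ has unassigned load or uses a provider that it ranks below $p$. Then $p$ was full at the end of turn $\tau(v)$. By (T), all its load comes from clients with score at most $s(v)$. So $\{v,p\}$ does not block.

Let $r_1,r_2,\dots$ be the remaining capacities that $v$ sees at its turn, listed in its true order. They do not depend on its report. No report places more than $\min\{\ell(v),\,r_1+\dots+r_i\}$ on the first $i$ providers, and the true report places exactly this amount. ∎
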